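# Minimax estimation of the noise distribution with repeated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the whole noise distribution can be estimated in nonparametric regression with $s$ measurements at each of $n$ design points. The noises are i.i.d. and sub-Gaussian, with a density of Sobolev smoothness $\alpha$. The loss is the $L_2$ distance between distribution functions, and $N=ns$. If the regression function is arbitrary, the minimax rate is $N^{-1/2}+(s\log N)^{-(\alpha+1)/2}$ for every $s\ge3$, and no estimator is uniformly consistent for $s\le2$. If it is $\beta$-Hölder, the design is a regular grid in dimension $d$, $\alpha>1$ and $s\ge2$, the same formula holds with $s$ replaced by $\max\{s,N^{2\beta/(2\beta+d)}(\log N)^{d/(2\beta+d)}\}$. The upper and lower bounds match up to constants. In the Hölder setting, duplicates give the root-$N$ rate when $\alpha\beta\ge d/2$. Otherwise, order $n^{1/\alpha}(\log n)^{-1-1/\alpha}$ replicates are necessary and sufficient, as for an arbitrary regression function. The estimator extrapolates along a polynomial path from inter-group to intra-group differencing.

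## 1. Introduction

Differences of repeated measurements are free of the regression function. Two measurements per design point therefore give a root-$N$ consistent estimator of the noise variance. The noise distribution is harder to recover, because differencing also blurs its fine structure. We find the minimax rate for this problem and the amount of replication that the root-$N$ rate requires.

The model is
$$
Y_{h,x}=g(x)+\epsilon_{h,x}\qquad\big(h=1,\ldots,s;\ x\in\{0,1/q,\ldots,(q-1)/q\}^d\big).\tag{1}
$$
There are $n=q^d$ design points and $N=ns\ge2$ observations. The noises are i.i.d. with mean zero, distribution function $F$, density $f$ and characteristic function $\phi$. When $g$ is arbitrary, the design points are mere labels, and (1) is the model of Neyman and Scott (1948) with an unknown noise law. An estimate of $F$ is needed, for example, for prediction intervals and for the residual bootstrap.

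Difference-based methods have mainly targeted the variance (Rice, 1984; Hall, Kay and Titterington, 1990). Minimax results for the variance include Wang et al. (2008) for grids, and Aronow and Lopatto (2026) and Dobriban et al. (2026) for random designs. Dai et al. (2015) treated repeated measurements. Our starting point is Lee and Chan (2026), who combine intra-group differences, which cancel $g$ exactly, with high-order inter-group differences. They estimate the second and fourth moments of the noise.

There are two established approaches to $F$ itself. The first uses residuals from a smoother. It attains oracle rates when $g$ is sufficiently smooth (Akritas and Van Keilegom, 2001; Müller, Schick and Wefelmeyer, 2004; Efromovich, 2005). The second uses a few replicates and characteristic function identities such as that of Kotlarski (1967); see Li and Vuong (1998), Hall and Yao (2003), Delaigle, Hall and Meister (2008) and Comte and Kappus (2015). There the group means are a random sample, and the convergence rates rely on lower bounds for $|\phi|$. The complementary problem of estimating the distribution of the means is studied by Jochmans and Weidner (2024) and, for binomial data, by Lee and Kennedy (2026). These works do not give the minimax risk for $F$ as a function of $(n,s)$.

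**Example 1.** For standard normal noise, the within-group residuals have law $\mathrm N(0,1-1/s)$. Their empirical distribution has bias of order $1/s$, so it is root-$N$ consistent only if $s\gtrsim n$. Rescaling repairs this for normal noise. A deeper obstacle is shown by the densities
$$
f_\pm(y)=\frac{e^{-y^2/2}}{c_\pm\sqrt{2\pi}}\,(1\pm a\cos Ty),\qquad c_\pm=1\pm ae^{-T^2/2}.\tag{2}
$$
A shift of the mean by $\pi/T$ exchanges the two ripples. One might expect the sign to be lost once $1/T$ is smaller than the error in estimating $g$. We show that it can be recovered at frequencies higher by a specific power of $\log N$, and no further.

This article makes three contributions. First, we construct an estimator that needs neither symmetry of the noise nor a lower bound on $|\phi|$. Second, we prove matching lower bounds, logarithmic factors included. Third, we deduce the smallest order of replication that gives the root-$N$ rate. Table 1 summarizes the results.

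**Table 1.** Minimax rates for $F$ in $L_2$ under model (1), for sub-Gaussian noise of Sobolev smoothness $\alpha$. The number $M$ is defined in (3).

| Regression function | Conditions | Rate | Root-$N$ rate if and only if |
|---|---|---|---|
| arbitrary | $s\le2$ | $1$ | never |
| arbitrary | $s\ge3$, $\alpha>0$ | $N^{-1/2}+(s\log N)^{-(\alpha+1)/2}$ | $s\gtrsim n^{1/\alpha}(\log n)^{-1-1/\alpha}$ |
| $\beta$-Hölder | $s\ge2$, $\alpha>1$ | $N^{-1/2}+(M\log N)^{-(\alpha+1)/2}$ | the same, or $\alpha\beta\ge d/2$ |

Several ingredients have precedents. Recovering a law from a linear form is studied by Belomestny (2003). Analyticity of characteristic functions is central in Gassiat, Le Corff and Lehéricy (2022). Our extrapolation is akin to the method of Cook and Stefanski (1994). Gaining a logarithm by accepting a polynomially larger variance is an idea of Lepski, Nemirovski and Spokoiny (1999). Hidden Fourier phases also drive the lower bounds in multi-reference alignment (Bandeira, Niles-Weed and Rigollet, 2020).

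In § 2 we state the assumptions and estimate $\phi$ at low frequencies. In § 3 we treat high frequencies. The main theorems are in § 4, and § 5 discusses their scope. All proofs are in the Appendix.

## 2. Differencing at low frequencies

Let $\mathcal S$ be the set of laws with $\mathrm Ee^{\lambda\epsilon}\le e^{\lambda^2}$ for all real $\lambda$. We identify a law with its characteristic function. Every $\phi\in\mathcal S$ has mean zero and variance at most $2$. It is entire, and $|\phi(t)|\le e^{(\operatorname{Im}t)^2}$.

**Assumption 1 (Noise).** The noise law belongs to
$$
\mathcal F=\Big\{\phi\in\mathcal S:\int_{\mathbb R}(1+|t|)^{2\alpha}|\phi(t)|^2dt\le Q\Big\},
$$
where $\alpha>0$ and $Q>\int(1+|t|)^{2\alpha}e^{-t^2}dt$ are fixed.

The condition on $Q$ leaves room to perturb the standard normal law. Write $\Lambda=\log N$.

**Assumption 2 (Regression function).** The function $g$ belongs to one of two classes.

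(a) $\mathcal G_{\rm all}$ consists of all real functions on $[0,1]^d$. Here we put $M=s$.

(b) For fixed $\beta,L>0$ and $r=\lceil\beta\rceil-1$, the class $\mathcal G_\beta$ consists of the functions whose partial derivatives of orders $0,\ldots,r$ are bounded by $L$, those of order $r$ being $(\beta-r)$-Hölder with constant $L$. Here we put
$$
M=\max\big\{s,\ N^{2\beta/(2\beta+d)}\Lambda^{d/(2\beta+d)}\big\}.\tag{3}
$$

Constants $c,C$, and those implied by $\asymp$ and $\gtrsim$, may depend on $(\alpha,Q,d,\beta,L)$ but not on $(n,s)$. Unless stated otherwise, $N$ is sufficiently large. In §§ 2–3 we assume $s\ge3$ in case (a) and $s\ge2$ in case (b). In case (a), formulas containing $\beta$ and $r$ are read with $\beta=1$ and $r=0$.

Let $\tau=(\Lambda/M)^{1/2}$, and let $J\ge0$ be the largest integer with $s2^{Jd}\le M$. If $J\ge1$, the maximum in (3) is attained by its second entry, so
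$$
2^J/q\le(M/N)^{1/d}=\tau^{1/\beta}\to0.\tag{4}
$$
In that case, the design points in $[0,1/4]^d$ are called *test points*, and those outside $[0,1/2]^d$ are called *pilot points*. If $J=0$, we divide the design points as evenly as possible into test and pilot points. If $n=1$, we first regard two halves of the sample as two groups, which affects only constants.

At each design point, form $b=\max(1,\lfloor s/3\rfloor)$ disjoint *cells* of $\min(s,3)$ observations. Cell $\nu$ is located at $x_\nu$ and contains $Y_{\nu,1}$, $Y_{\nu,2}$ and, if $s\ge3$, $Y_{\nu,3}$. The numbers of test cells and of pilot cells are both of order $N$.

If $s\ge3$, let $\hat\Psi$ be the empirical characteristic function of the intra-group differences $Y_{\nu,1}-(Y_{\nu,2}+Y_{\nu,3})/2$ over the pilot cells. If $s=2$, use the pairs $(Y_{\nu,1},Y_{\nu,2})$ instead. The expectation of $\hat\Psi$ is, respectively,
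$$
\Psi(t)=\phi(t)\phi(-t/2)^2\qquad\text{or}\qquad\Psi(t_1,t_2)=\omega(t_1+t_2)\phi(t_1)\phi(t_2),\tag{5}
$$
where $\omega$ is the characteristic function of a law on $[-L,L]$.

For an entire function $H$ on $\mathbb C$ or $\mathbb C^2$, let $\|H\|_*=\sup_te^{-\kappa_0|t|^2}|H(t)|$, with $\kappa_0$ a sufficiently large constant. Among the functions of the form (5) with $\phi\in\mathcal S$, choose $\tilde\Psi$ to minimize $\|\tilde\Psi-\hat\Psi\|_*$ to within $N^{-1/2}$. The corresponding $\tilde\phi\in\mathcal S$ is the *pilot estimator*.

**Proposition 1.** *There is a random variable $\rho$, determined by the pilot cells, such that $\mathrm E\rho^2\le C/N$ and*
$$
|\tilde\phi(t)-\phi(t)|\le C\rho\,|t|^2e^{C|t|^2}\qquad(t\in\mathbb C).
$$

In particular, each moment of the noise is estimated at the root-$N$ rate. The pilot reaches frequencies of order $\Lambda^{1/2}$. The next section extends the range to order $(M\Lambda)^{1/2}$.

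## 3. Interlaced differencing at high frequencies

### 3.1. A path of difference sequences

For $j=0,\ldots,J$, let $V_j=\{0,1/q,\ldots,(2^{J-j}-1)/q\}^d$. For a test point $x$ and a cell $\nu$, define
$$
w^{(j)}_{x,\nu}=\frac1{b|V_j|}\sum_{y\in V_j}\sum_{k=1}^{r+1}(-1)^{k+1}\binom{r+1}k\mathbb 1(x_\nu=x+ky).
$$
By (4), pilot cells receive no weight. These weights predict $g(x)$ by averaging differences of order $r+1$. Level $j=0$ is the widest scheme and has the smallest variance. Level $j=J$ is intra-group and has no bias. We join the levels by a polynomial path, with bias $B_x$:
$$
w_{x,\nu}(z)=w^{(0)}_{x,\nu}+\sum_{j=1}^Jz^j\big(w^{(j)}_{x,\nu}-w^{(j-1)}_{x,\nu}\big),\qquad B_x(z)=g(x)-\sum_\nu w_{x,\nu}(z)g(x_\nu).
$$

For each $k$, the map $y\mapsto x+ky$ is injective. Hence $\sum_\nu|w^{(j)}_{x,\nu}|\le C$ and $\max_\nu|w^{(j)}_{x,\nu}|\le C2^{jd}/M$. A difference of order $r+1$ with step $y$ is $O(|y|^\beta)$ on $\mathcal G_\beta$, so by (4) the bias at level $j$ is at most $C2^{-j\beta}\tau$. Put $z_*=2^{-d-1}$ and $R_*=2^{\beta/2}$. Summing geometric series gives
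$$
\max_\nu|w_{x,\nu}(z)|+\sum_\nu w_{x,\nu}(z)^2\le C/M\qquad(0\le z\le z_*),\tag{6}
$$
$$
B_x(1)=0,\qquad|B_x(z)|\le C_0\tau\qquad(z\in\mathbb C,\ |z|\le R_*).\tag{7}
$$
Thus the variance is small near $z=0$, the bias vanishes at $z=1$, and the bias stays controlled on a disc containing both points.

### 3.2. Moment correction

For a test cell $\nu$ at $x$, form the difference statistic $D_\nu=Y_{\nu,1}-\sum_{\nu'}w^{(0)}_{x,\nu'}Y_{\nu',2}$. Let $\hat\phi_D$ be the empirical characteristic function of these statistics. Fix an integer $p\ge0$, and let $P$ be the Taylor polynomial of degree $p$ of $\hat\phi_D/\tilde\phi$ at zero. Let $\tilde P(t)$ be the point nearest to $P(t)$ in the disc $\mathbb D=\{z:|z-1|\le1/2\}$. Define
$$
\hat\phi_1(t)=\hat\phi_D(t)/\tilde P(t).
$$

**Proposition 2.** *If $\tau\le1$, then for real $t$ with $|t|\ge1$,*
$$
\mathrm E|\hat\phi_1(t)-\phi(t)|^2\le C_p\Big[\frac1N+|\phi(t)|^2\Big\{\frac{t^{2p}}N+(t\tau)^{2p+2}\Big\}\Big].
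$$

### 3.3. Extrapolation

Beyond frequency $1/\tau$, we estimate $e^{-\mathrm itg(x)}$ directly, with a small bias and a large variance. This requires division by $\tilde\phi$. The next lemma shows that two replicates suffice to avoid its zeros.

**Lemma 1.** *For every $\phi\in\mathcal S$ and real $u$, there is a rational $v$ with $|v|\le13|u|$ and $|\phi(v)\phi(u-v)|\ge e^{-169u^2}$. If $|u|\le1/2$, one may take $v=0$.*

Apply the lemma to $\tilde\phi$. Take $v=0$ if $|u|\le1/2$, and otherwise the first admissible $v$ in a fixed enumeration of the rationals. Put
$$
W_\nu(u)=\frac{\exp\{\mathrm i(u-v)Y_{\nu,2}+\mathrm ivY_{\nu,3}\}}{\tilde\phi(u-v)\,\tilde\phi(v)}.
$$
Fix $\theta\in(0,1]$ and let $m=\lceil(C_0+1)\theta\Lambda/\log R_*\rceil$. Take the nodes $z_l=z_*l/m$ for $l=0,\ldots,m$. The Lagrange weights for extrapolation to $z=1$ are $\lambda_l=\prod_{k\ne l}(1-z_k)/(z_l-z_k)$. For real $t$ with $|t|\le\theta(M\Lambda)^{1/2}$, define
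$$
\Omega_x(t)=\sum_{l=0}^m\lambda_l\prod_\nu W_\nu\{-t\,w_{x,\nu}(z_l)\},\qquad
\hat\phi_2(t)=\operatorname*{ave}_{\text{test cells }\nu}\ e^{\mathrm itY_{\nu,1}}\,\Omega_{x_\nu}(t).
$$
If $s=2$, then (3) and (6) show that every argument of $W_\nu$ is at most $C\tau\le1/2$ in absolute value. So $v=0$, and no third observation is needed.

**Proposition 3.** *There is a constant $C_1$, not depending on $\theta$, such that for real $t$ with $|t|\le\theta(M\Lambda)^{1/2}$,*
$$
\mathrm E|\hat\phi_2(t)-\phi(t)|^2\le C\big[N^{C_1\theta-1}+|\phi(t)|^2\{N^{-2\theta}+MN^{C_1\theta-1}\}\big].
$$

Given cut-offs $1\le T_1\le T_2$, let $\hat\phi$ equal $\tilde\phi$ on $|t|\le1$, $\hat\phi_1$ on $1<|t|\le T_1$, $\hat\phi_2$ on $T_1<|t|\le T_2$, and zero elsewhere. With $\Phi$ the standard normal distribution function, the proposed estimator is
$$
\hat F(y)=\Phi(y)+\frac1{2\pi}\operatorname{Re}\int e^{-\mathrm ity}\,\frac{\mathrm i\{\hat\phi(t)-e^{-t^2/2}\}}t\,dt.\tag{8}
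$$

## 4. Theory

Define the minimax risk
$$
\mathcal R(\mathcal G)=\inf_{\check F}\ \sup_{g\in\mathcal G,\ F\in\mathcal F}\Big[\mathrm E\int\{\check F(y)-F(y)\}^2dy\Big]^{1/2},
$$
where the infimum is over all estimators. The first theorem concerns an arbitrary regression function.

**Theorem 1.** *Let $\alpha>0$. Uniformly over $n\ge1$ and $s\ge3$,*
$$
\mathcal R(\mathcal G_{\rm all})\asymp N^{-1/2}+(s\log N)^{-(\alpha+1)/2}.
$$
*The rate is attained by (8), tuned as in § A.1. If $s\le2$, then $\mathcal R(\mathcal G_{\rm all})\asymp1$.*

With a bounded number $s\ge3$ of replicates, every moment is thus estimable at the root-$N$ rate, while $F$ is estimable only at a logarithmic rate. The second theorem measures what smoothness of $g$ adds.

**Theorem 2.** *Let $\alpha>1$ and $\beta,L>0$, and let $M$ be given by (3). Uniformly over the grids in (1) and $s\ge2$,*
$$
\mathcal R(\mathcal G_\beta)\asymp N^{-1/2}+(M\log N)^{-(\alpha+1)/2}.
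$$
*The rate is attained by (8), and the upper bound holds for all $\alpha>0$. If $s=1$, the lower bound remains valid, and in addition $\mathcal R(\mathcal G_\beta)\ge cn^{-2\beta/d}$.*

For bounded $s\ge2$, the second term is of order
$$
\big\{N^{\beta}(\log N)^{\beta+d}\big\}^{-(\alpha+1)/(2\beta+d)}.
$$
So any positive smoothness of $g$ gives a polynomial rate from duplicates. The noise law is resolved on the scale $\tau/\log N$, although the minimax uniform error for $g$ is of order $\tau$. The barrier $n^{-2\beta/d}$ for $s=1$ is familiar from variance estimation (Wang et al., 2008). A second measurement removes it.

**Corollary 1.** *Let $n\to\infty$, with $s$ allowed to depend on $n$.*

*(i) For $\alpha>0$, we have $\mathcal R(\mathcal G_{\rm all})=O(N^{-1/2})$ if and only if*
$$
s\gtrsim n^{1/\alpha}(\log n)^{-1-1/\alpha}.\tag{9}
$$

*(ii) If $\alpha>1$ and $\alpha\beta<d/2$, then $\mathcal R(\mathcal G_\beta)=O(N^{-1/2})$ if and only if (9) holds.*

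*(iii) If $\alpha>1$ and $\alpha\beta\ge d/2$, then every $s\ge2$ gives $\mathcal R(\mathcal G_\beta)=O(N^{-1/2})$. If also $\beta<d/4$, then $s=1$ does not.*

The required replication therefore jumps at $\alpha\beta=d/2$. On one side duplicates suffice. On the other side, smoothness of $g$ does not reduce the order of replication at all.

The method also gives the rate for the density, away from the point where the two terms cross.

**Theorem 3.** *Consider either $\mathcal G_{\rm all}$ with $s\ge3$ and $\alpha\ge1/2$, or $\mathcal G_\beta$ with $s\ge2$ and $\alpha>1$. Fix $\delta>0$ and suppose that $M^{\alpha+1/2}\notin(N^{1-\delta},N^{1+\delta})$. Then the minimax root mean integrated squared error for $f$ over $\mathcal F$ is of order*
$$
N^{-\alpha/(2\alpha+1)}+(M\log N)^{-\alpha/2},
$$
*with constants that may also depend on $\delta$.*

## 5. Extensions and discussion

First, the rates in Theorems 1 and 2 extend to unbalanced designs whose group sizes lie between $s$ and $Cs$, with $s\ge3$ and $s\ge2$ respectively. One discards observations for the upper bound and adds observations for the lower bound. Strongly unbalanced designs are not covered.

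Second, the condition $\alpha>1$ enters only the lower bound for $\mathcal G_\beta$. It makes the ripple in (2) too weak to help in tracking $g$ from one design point to the next. We do not claim that the upper bound in Theorem 2 is sharp for $\alpha\le1$.

Third, the estimator is built to attain the rate. Its tuning uses the class parameters, and its pilot solves an infinite-dimensional minimization. We do not address adaptation, efficient constants or fast computation.

## Appendix A. Proofs

For bounded $N$, Theorems 1 and 2 follow from the estimator $\check F=\Phi$ and the bound $\mathcal R\ge cN^{-1/2}$ in § A.2. So $N$ may be taken large.

### A.1. Proof of the upper bounds in Theorems 1 and 2

By Plancherel's identity, $2\pi\|\hat F-F\|_2^2\le\int|\hat\phi-\phi|^2t^{-2}dt$. We bound the expectation of this integral band by band. The band $|t|\le1$ contributes at most $C/N$ by Proposition 1. The band $|t|>T_2$ contributes at most $QT_2^{-2\alpha-2}$.

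Take
$$
p=\lfloor\alpha\rfloor+1,\qquad\iota=\lfloor\alpha\rfloor+1-\alpha>0,\qquad T_*=\tau^{-1}\Lambda^{-(\alpha+1)/\iota}.
$$
If $1\le T_1\le T_*$, then $\tau\le1$. By Proposition 2 and $p-1\le\alpha$, the band $1<|t|\le T_1$ then contributes at most
$$
C/N+C\tau^{2\alpha+2}(\tau T_1)^{2\iota}\le C/N+C(M\Lambda)^{-\alpha-1}.
$$
By Proposition 3, the band $T_1<|t|\le T_2=\theta(M\Lambda)^{1/2}$ contributes at most
$$
CN^{C_1\theta-1}/T_1+CT_1^{-2\alpha-2}\{N^{-2\theta}+MN^{C_1\theta-1}\}.\tag{10}
$$
Fix $0<\theta_0\le1/(2C_1+4)$ and $0<\kappa\le\min(\theta_0,\alpha/2)/(\alpha+1)$. There are three cases.

(a) Suppose $M\le N^\kappa$. Take $\theta=\theta_0$, $T_1=1$ and $T_2=\theta(M\Lambda)^{1/2}$. Then (10) is at most $CN^{-2\theta_0}$. This is smaller than $(M\Lambda)^{-\alpha-1}\ge N^{-\theta_0}\Lambda^{-\alpha-1}$.

(b) Suppose $N^\kappa<M\le N^{1-\kappa}$. Fix $\theta$ with $C_1\theta\le\kappa/3$, and take $T_1=T_*$ and $T_2=\theta(M\Lambda)^{1/2}$. Since $T_*\ge N^{\kappa/3}$, the first term of (10) is at most $C/N$. In the second term, $T_*^{-2\alpha-2}$ exceeds $(M\Lambda)^{-\alpha-1}$ by a fixed power of $\Lambda$. The factor in braces is at most $N^{-2\theta}+N^{-2\kappa/3}$, which absorbs that power.

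(c) Suppose $M>N^{1-\kappa}$. Take $T_1=T_2=T_*$. Since $(1-\kappa)(\alpha+1)\ge1+\alpha/2$, we have $T_*^{-2\alpha-2}\le C/N$.

In each case the total is at most $C/N+C(M\Lambda)^{-\alpha-1}$. ∎

### A.2. Proof of the lower bounds in Theorem 1

We use Le Cam's method (Tsybakov, 2009, Chapter 2). Suppose two noise laws $F_+,F_-\in\mathcal F$, each combined with a prior on $\mathcal G$, give data laws at total variation distance at most $1-c$. Then $\mathcal R(\mathcal G)\ge c'\|F_+-F_-\|_2$.

With $g=0$, the noise laws $\mathrm N(0,1)$ and $\mathrm N(0,1+N^{-1/2})$ give a bounded Kullback–Leibler divergence. Hence $\mathcal R\ge cN^{-1/2}$ for both classes and all $N$.

*The two hypotheses.* Consider (2) with $T\ge3$ and $a=a_0T^{-\alpha}$, where $a_0\le1/2$. The moment generating functions are
$$
e^{\lambda^2/2}\,(1\pm ae^{-T^2/2}\cos\lambda T)/c_\pm\le e^{\lambda^2/2}\,(1+aT^2e^{-T^2/2}\lambda^2)\le e^{\lambda^2}.
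$$
The characteristic functions satisfy
$$
\phi_\pm(t)-e^{-t^2/2}=\pm\frac a{c_\pm}\Big\{\frac{e^{-(t-T)^2/2}+e^{-(t+T)^2/2}}2-e^{-(t^2+T^2)/2}\Big\}.
$$
The right side has norm at most $CaT^\alpha=Ca_0$ in the weighted space of Assumption 1. So $F_\pm\in\mathcal F$ for a small fixed $a_0$. Also $|\phi_+-\phi_-|\ge a/2$ on $|t-T|\le1$. Therefore
$$
\|F_+-F_-\|_2\ge cT^{-\alpha-1},\qquad\|f_+-f_-\|_2\ge cT^{-\alpha}.\tag{11}
$$

*A wrapped normal law.* If $T^2\varsigma^2\ge2$, a normal variable of variance $\varsigma^2$, reduced modulo $2\pi/T$, has a density with respect to the uniform law that differs from $1$ by at most
$$
2\sum_{k\ge1}e^{-k^2T^2\varsigma^2/2}\le4e^{-T^2\varsigma^2/2}.\tag{12}
$$
This follows from its Fourier series.

*The second term of the rate.* Let $T^2=8s\Lambda$, and let the values $g(x)$ be i.i.d. $\mathrm N(0,1/s)$. Use standard normal noise as the reference. At one design point, the likelihood ratio for $f_\pm$ is
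$$
c_\pm^{-s}\,\mathrm EH_\pm(\mu),\qquad H_\pm(\mu)=\prod_{h=1}^s\{1\pm a\cos T(Y_{h,x}-\mu)\}.
$$
Here $\mu$ follows the reference posterior, which is normal with variance $1/(2s)$. The functions $H_\pm$ are positive, have period $2\pi/T$, and satisfy $H_-(\mu)=H_+(\mu+\pi/T)$. So they have the same average over a period.

By (12), $\mathrm EH_+/\mathrm EH_-=1+O(N^{-2})$, uniformly in the data. Also $c_\pm=1+O(N^{-4})$. The ratio of the two full likelihoods therefore tends to $1$ uniformly, and (11) gives $\mathcal R\ge c(s\Lambda)^{-(\alpha+1)/2}$.

*The case $s\le2$.* It suffices to treat $s=2$. Let $F_+$ be the convolution of $\mathrm N(0,1)$ with a fixed centred asymmetric law on $[-1,1]$, and let $F_-$ be its reflection. Both are in $\mathcal F$. We have
$$
(\mu+\epsilon_1,\mu+\epsilon_2)=(\mu'-\epsilon_2,\mu'-\epsilon_1),\qquad\mu'=\mu+\epsilon_1+\epsilon_2.
$$
Give each group mean $\mu$ an independent centred normal prior, and let its variance tend to infinity with $n$ fixed. The total variation distance between $(\mu,\epsilon_1,\epsilon_2)$ and $(\mu',\epsilon_1,\epsilon_2)$ tends to zero. So does the distance between the data laws under $F_+$ and $F_-$. Hence $\mathcal R\ge c$. ∎

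### A.3. Proof of the lower bounds in Theorem 2

Let $s\ge1$. The group means can no longer be chosen independently, so we use a convergent expansion of the log-likelihood, as in high-temperature statistical mechanics. Take (2) with $a=a_0T^{-\alpha}$ and $T^2=AM\Lambda$, where the constant $A\ge1$ is chosen in Step 4. Since $\alpha>1$, there is a $\kappa>0$, not depending on $A$, with
$$
a^2M\le M^{1-\alpha}\le N^{-4\kappa}.\tag{13}
$$

*Step 1: the prior.* Put $k=\lceil(M/s)^{1/d}\rceil$ and $\ell=k/q$. Then $sk^d\asymp M$ and $\ell\le1$. By (3), $\ell^\beta\ge(M/N)^{\beta/d}\ge\tau$. Fix a smooth $K\ge0$ supported in $[-1,1]^d$ with $\sum_{i\in\mathbb Z^d}K(\cdot-i)=1$. Let
$$
g(x)=\sum_i\xi_iK(x/\ell-i),\qquad\xi_i\ \text{i.i.d. }\mathrm N(0,\varsigma^2),\qquad\varsigma^2=c_0/M.
$$
The sum is over the at most $Cn$ bumps that meet $[0,1]^d$. With probability tending to one, $\max_i|\xi_i|\le2c_0^{1/2}\tau$. On this event $g\in\mathcal G_\beta$, provided $c_0$ is small. Conditioning on the event changes the data laws by $o(1)$ in total variation, so we may use the unconditioned prior.

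Write the stacked data as $Y=\mathbf K\xi+\epsilon$. The matrix $\mathbf K$ is nonnegative, its row sums equal $1$, and its column sums are at most $CM$. Its squared operator norm is thus at most $CM$. For small $c_0$, the matrix $I-\varsigma^2\mathbf K\mathbf K^{\mathsf T}$ is positive semidefinite.

Under a reference law $\mathbb Q$, let
$$
\xi\sim\mathrm N(0,\varsigma^2I),\qquad\eta\sim\mathrm N(0,\varsigma^2I),\qquad\zeta\sim\mathrm N(0,I-\varsigma^2\mathbf K\mathbf K^{\mathsf T})
$$
be independent, and set $\epsilon=\mathbf K\eta+\zeta$. Then $\epsilon$ is standard normal and independent of $\xi$. The data are measurable with respect to $\mathcal A=\sigma(\xi+\eta,\zeta)$. Given $\mathcal A$, the $\eta_i$ are independent normal variables with variance $\varsigma^2/2$.

Partition the grid into cubes of $k^d$ points, truncated at the boundary. For each cube $\Gamma$, put
$$
U^\pm_\Gamma=\sum_{x\in\Gamma}\sum_{h=1}^s\log(1\pm a\cos T\epsilon_{h,x}).
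$$
Define $d\mathbb P_\pm=c_\pm^{-N}\exp(\sum_\Gamma U_\Gamma^\pm)\,d\mathbb Q$. Under $\mathbb P_\pm$, the noises are i.i.d. with density $f_\pm$ and independent of $\xi$, whose law is unchanged. Note that $c_\pm^N\to1$.

*Step 2: truncation.* Under $\mathbb Q$ and under $\mathbb P_\pm$, the variable $U^\pm_\Gamma$ is a sum of at most $CM$ independent terms. Each is bounded by $2a$ and has mean $O(a^2+ae^{-T^2/2})=O(a^2)$. By (13) and Hoeffding's inequality, the event $|U_\Gamma^\pm|>N^{-\kappa}$ has probability at most $2\exp(-cN^{2\kappa})$ under these laws.

Let $\tilde U_\Gamma^\pm$ be $U_\Gamma^\pm$ clipped to $[-N^{-\kappa},N^{-\kappa}]$. It follows that
$$
\mathrm E_{\mathbb Q}\big|e^{U_\Gamma^\pm}-e^{\tilde U^\pm_\Gamma}\big|\le C\exp(-cN^{2\kappa}).
$$
There are at most $N$ cubes, and their noises are independent under $\mathbb Q$. By telescoping the product, $\exp(\sum_\Gamma\tilde U_\Gamma^\pm)$ is within $o(1)$ of $d\mathbb P_\pm/d\mathbb Q$ in $L_1(\mathbb Q)$. Put
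$$
Z_\pm=\mathrm E_{\mathbb Q}\Big\{\exp\Big(\sum_\Gamma\tilde U_\Gamma^\pm\Big)\,\Big|\,\mathcal A\Big\}.
$$
Then $\mathrm E_{\mathbb Q}Z_\pm\to1$, and the two data laws are at total variation distance at most $\mathrm E_{\mathbb Q}|Z_+-Z_-|+o(1)$. It suffices to show that $\log Z_+-\log Z_-\to0$ uniformly. From now on we condition on $\mathcal A$.

*Step 3: cumulants of high order.* We use the following bound of Féray, Méliot and Nikeghbali (2016, § 9). Suppose $N_0$ random variables are bounded by $B$ and have a dependency graph of maximal degree $D$. This means that disjoint subfamilies with no edge between them are independent. Then the $j$th cumulant of their sum is at most $2^{j-1}j^{j-2}N_0(D+1)^{j-1}B^j$ in absolute value.

Each $\tilde U_\Gamma^\pm$ depends on at most $4^d$ of the independent variables $\eta_i$, and each $\eta_i$ affects at most $4^d$ cubes. So the $j$th conditional cumulant of $\sum_\Gamma\tilde U_\Gamma^\pm$ satisfies
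$$
|\mathrm{cum}_j^\pm|\le j!\,N(CN^{-\kappa})^j.
$$
The cumulant series has radius of convergence greater than $1$. By analytic continuation, $\log Z_\pm=\sum_{j\ge1}\mathrm{cum}_j^\pm/j!$. The terms with $j>j_0=\lceil2/\kappa\rceil$ sum to $O(1/N)$.

*Step 4: cumulants of low order.* The rows of $\mathbf K$ sum to one. Adding $2\pi/T$ to every $\eta_i$ therefore leaves $\tilde U^+_\Gamma$ unchanged, while adding $\pi/T$ turns it into $\tilde U_\Gamma^-$.

Consider a product of at most $j_0$ of the variables $\tilde U^+_\Gamma$, with repetitions allowed. It is bounded by $1$ and depends on $n_0\le4^dj_0$ coordinates of $\eta$. The average of these coordinates is normal with variance $\varsigma^2/(2n_0)$, and is independent of their deviations from the average. For fixed deviations, the product is a $2\pi/T$-periodic function of the average. Passing from $+$ to $-$ shifts its argument by $\pi/T$.

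By (12), the two conditional expectations differ by at most
$$
8\exp\{-T^2\varsigma^2/(4n_0)\}=8N^{-Ac_0/(4n_0)}\le8N^{-j_0-1},
$$
once $A$ is a sufficiently large constant. Joint cumulants of order at most $j_0$ are fixed polynomials in such expectations. By multilinearity, $\mathrm{cum}_j^\pm$ is a sum of at most $N^j$ joint cumulants. Hence $\mathrm{cum}_j^+-\mathrm{cum}_j^-=O(1/N)$ for $j\le j_0$.

Steps 3 and 4 give $\log Z_+-\log Z_-=O(1/N)$ uniformly. By (11), $\mathcal R(\mathcal G_\beta)\ge c(M\Lambda)^{-(\alpha+1)/2}$.

*The additional bound for $s=1$.* Let $a_1=cq^{-\beta}$ with $c$ small. By using disjoint smooth bumps, any assignment of the values $\pm a_1$ to the grid extends to a function in $\mathcal G_\beta$. Independent random signs with standard normal noise give the same data law as $g=0$ with noise characteristic function $e^{-t^2/2}\cos a_1t$. Both noise laws lie in $\mathcal F$. Their distribution functions are at $L_2$ distance at least $ca_1^2\asymp n^{-2\beta/d}$. ∎

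### A.4. Proof of Theorem 3

The lower bound $(M\Lambda)^{-\alpha/2}$ follows from §§ A.2–A.3 and the second part of (11). The lower bound $N^{-\alpha/(2\alpha+1)}$ is the classical one for direct observations, obtained with $g=0$ (Tsybakov, 2009, Chapter 2). In its proof, perturb the standard normal density on $[-1,1]$ by small bumps with zero integral and zero first moment. These perturbations remain in $\mathcal S$.

For the upper bound, invert $\hat\phi$, now with $p=\lfloor\alpha\rfloor$, and repeat § A.1 without the weight $t^{-2}$. The terms containing $|\phi|^2$ are bounded as before, with $\alpha$ in place of $\alpha+1$ in the exponents.

If $M^{\alpha+1/2}\le N^{1-\delta}$, then $M\le N^{1-\delta}$. Choose the constants so that also $\kappa\le\delta$ and $C_1\theta\le\delta/2$. Case (a) or (b) applies. The terms not containing $|\phi|^2$ integrate to at most $CT_2N^{C_1\theta-1}\le CT_2^{-2\alpha}$.

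If $M^{\alpha+1/2}\ge N^{1+\delta}$, take $T_1=T_2=N^{1/(2\alpha+1)}\le T_*$. The squared risk is at most $C\{T_2/N+(M\Lambda)^{-\alpha}+T_2^{-2\alpha}\}$. ∎

### A.5. Proof of Corollary 1

For $s\ge3$, the rate in Theorem 1 is $O(N^{-1/2})$ exactly when $s^\alpha(\log N)^{\alpha+1}\gtrsim n$. This holds if $s\ge n^{1/\alpha}$. Otherwise $\log N\asymp\log n$, and the condition is (9). For $s\le2$, both (9) and root-$N$ consistency fail. This proves (i).

The second entry of (3) gives the root-$N$ rate exactly when $2\beta(\alpha+1)\ge2\beta+d$, that is, when $\alpha\beta\ge d/2$. Parts (ii) and (iii) now follow from Theorem 2. ∎

### A.6. Proof of Proposition 1

Write $\|H\|_R=\max_{|t|\le R}|H(t)|$. We need a standard division inequality. If $G$ and $H$ are entire functions on $\mathbb C$ and $H(0)=1$, then
$$
\|G\|_{3R/4}\le\|H\|_R^7\,\|GH\|_R.\tag{14}
$$
Indeed, by Jensen's formula, the mean of $\log^-|H|$ over $|t|=R$ is at most the mean of $\log^+|H|$, hence at most $\log\|H\|_R$. The function $\log|G|$ is subharmonic and equals $\log|GH|-\log|H|$. On $|t|\le3R/4$, the normalized Poisson kernel is at most $7$. These facts give (14).

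*Estimation of $\Psi$.* The function $H=\hat\Psi-\Psi$ is entire. By independence and the sub-Gaussian bound, $\mathrm E|H(t)|^2\le Ce^{C|t|^2}/N$. The mean value inequality on unit balls gives
$$
\|H\|_*^2\le C\int e^{-\kappa_0|t|^2}|H(t)|^2dt,
$$
where the integral is over $\mathbb C$ or $\mathbb C^2$. For large $\kappa_0$, the right side has expectation at most $C/N$. Thus $\|\tilde\Psi-\Psi\|_*\le\rho:=2\|H\|_*+N^{-1/2}$, and $\mathrm E\rho^2\le C/N$. By Montel's theorem the family (5) is separable in this norm. The minimization can thus be restricted to a countable subfamily, which makes $\tilde\phi$ measurable.

*Reduction to triples.* Put $\psi(t)=\phi(t)\phi(-t/2)^2$, and define $\tilde\psi$ likewise. We claim that
$$
\|\psi-\tilde\psi\|_R\le C\rho e^{CR^2}\qquad(R>0).\tag{15}
$$
For $s\ge3$ this is immediate. For $s=2$, (5) gives $\psi(2t)\Psi(t,0)=\Psi(t,-t)\Psi(2t,-t)$, and the same identity holds with tildes. Subtracting the two shows that
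$$
|(\psi-\tilde\psi)(2t)\,\Psi(t,0)|\le C\rho e^{C|t|^2}.
$$
Division by $\Psi(t,0)$ through (14) gives (15).

*Recovery of $\phi$.* We have
$$
(\phi-\tilde\phi)(t)\,\phi(-t/2)^2=(\psi-\tilde\psi)(t)-\tilde\phi(t)\,(\phi^2-\tilde\phi^2)(-t/2).
$$
Applying (14) at radius $4R/3$ yields
$$
\|\phi-\tilde\phi\|_R\le e^{9R^2}\big\{\|\psi-\tilde\psi\|_{4R/3}+2\|\phi-\tilde\phi\|_{2R/3}\big\}.
$$
Both differences vanish to second order at zero, because the laws are centred. By Schwarz's lemma, multiplying the radius by $2/3$ multiplies their norms by at most $4/9$. Since $2\cdot4/9<1$, iteration gives
$$
\|\phi-\tilde\phi\|_R\le9e^{17R^2}\|\psi-\tilde\psi\|_{4R/3}.
$$
Combine this with (15), and use Schwarz's lemma once more for $|t|\le1$. ∎

### A.7. Proof of Proposition 2

For a test cell $\nu$ at $x$, write $D_\nu=\epsilon_{\nu,1}+\Delta_x$, where $\Delta_x=B_x(0)-\sum_{\nu'}w^{(0)}_{x,\nu'}\epsilon_{\nu',2}$. By (6), (7) and the sub-Gaussian bound, $\mathrm E|\Delta_x|^k\le C_k\tau^k$. Let $\chi(t)$ be the average of $e^{\mathrm it\Delta_x}$ over the test points.

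Given the $\Delta_x$, the $D_\nu$ are independent, and $\hat\phi_D$ has mean $\phi\chi$. So $\hat\phi_D-\phi\chi$ has mean square $O(1/N)$ at each real $t$. The same holds for its derivatives at zero up to order $p$. Near zero,
$$
\hat\phi_D/\tilde\phi-\chi=\{(\hat\phi_D-\phi\chi)+(\phi-\tilde\phi)\chi\}/\tilde\phi.
$$
At zero, the derivatives of $1/\tilde\phi$ up to order $p$ are bounded, since $\tilde\phi\in\mathcal S$. Those of $\phi-\tilde\phi$ are $O(\rho)$ by Proposition 1 and Cauchy's estimates. Those of $\chi$ have bounded mean squares and are independent of $\rho$. Each coefficient of $P$ is therefore within $O(N^{-1/2})$, in root mean square, of the Taylor coefficient of $\chi$. Taylor's theorem gives
$$
\mathrm E|P(t)-\chi(t)|^2\le C_p\{t^{2p}/N+(t\tau)^{2p+2}\}\qquad(|t|\ge1).
$$

Projection onto $\mathbb D$ is a contraction, so
$$
|\tilde P-\chi|\le|P-\chi|+\operatorname{dist}(\chi,\mathbb D)\le|P-\chi|+2^p|\chi-1|^{p+1}.
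$$
Since $\mathrm E|\chi(t)-1|^{2p+2}\le C_p(t\tau)^{2p+2}$, the bound for $P$ also holds for $\tilde P$. The result follows from $|\tilde P|\ge1/2$ and
$$
\hat\phi_1-\phi=\{(\hat\phi_D-\phi\chi)+\phi(\chi-\tilde P)\}/\tilde P.\qquad∎
$$

### A.8. Proof of Proposition 3

Constants in this proof do not depend on $\theta$. Condition on the pilot cells.

*Size.* Fix $x$ and $l$, and put $u_\nu=-tw_{x,\nu}(z_l)$. By (6), $\sum_\nu u_\nu^2\le C\theta\Lambda$. By Lemma 1, $|W_\nu(u)|\le e^{169u^2}$. Also
$$
\sum_l|\lambda_l|\le\sum_l\frac{(m/z_*)^m}{l!\,(m-l)!}\le(2e/z_*)^m\le CN^{C\theta}.
$$
Hence $|\Omega_x(t)|\le CN^{C\theta}$.

*Bias.* We have $\mathrm EW_\nu(u)=e^{\mathrm iug(x_\nu)}\gamma(u)$, where
$$
\gamma(u)=\frac{\phi(u-v)\phi(v)}{\tilde\phi(u-v)\tilde\phi(v)}.
$$
Lemma 1 and Proposition 1 give $|\gamma(u)|\le e^{169u^2}$ and $|\gamma(u)-1|\le C\rho u^2e^{Cu^2}$. By telescoping, $|\prod_\nu\gamma(u_\nu)-1|\le C\rho N^{C\theta}$. The cells are independent, so with $H(z)=\exp\{\mathrm itB_x(z)\}$,
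$$
e^{\mathrm itg(x)}\,\mathrm E\Omega_x(t)=\sum_l\lambda_lH(z_l)+O(\rho N^{C\theta}).
$$

The function $H$ is entire. Since $|t|\tau\le\theta\Lambda$, (7) gives $H(1)=1$ and $|H|\le N^{C_0\theta}$ on $|z|=R_*$. Hermite's interpolation formula reads
$$
H(1)-\sum_l\lambda_lH(z_l)=\frac1{2\pi\mathrm i}\oint_{|z|=R_*}\frac{H(z)}{z-1}\prod_{l=0}^m\frac{1-z_l}{z-z_l}\,dz.
$$
Each factor of the product has modulus at most $(1-z_l)/(R_*-z_l)\le1/R_*$. By the choice of $m$, the right side is at most $CN^{C_0\theta}R_*^{-m}\le CN^{-\theta}$ in modulus.

*Variance.* Let $\bar\Omega$ be the average of $e^{\mathrm itg(x)}\Omega_x(t)$ over the test points. Each $\Omega_x$ shares cells with at most $C2^{Jd}$ others, and $2^{Jd}/n\le M/N$. So the conditional variance of $\bar\Omega$ is at most $CN^{C\theta}M/N$. Adding the squared bias and averaging over the pilot gives
$$
\mathrm E|\bar\Omega-1|^2\le C\{N^{-2\theta}+MN^{C\theta-1}\}.
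$$
Finally, the observations $Y_{\nu,1}$ of the test cells are independent of one another and of all the $\Omega_x$. Hence $\mathrm E|\hat\phi_2(t)-\phi(t)\bar\Omega|^2\le CN^{C\theta-1}$. The last two bounds prove the claim. ∎

### A.9. Proof of Lemma 1

If $|u|\le1/2$, then $|\phi(u)|\ge1-u^2\ge e^{-2u^2}$, so $v=0$ works.

Otherwise let $E(v)=e^{-v^2}\phi(v)\phi(u-v)$ and $E_0=\sup_{v\in\mathbb R}|E(v)|\le1$. On the strip $|\operatorname{Im}v|\le4|u|$ we have $|E|\le e^{48u^2}$. By the three-lines theorem, $|E|\le E_0^{1/2}e^{24u^2}$ on $|\operatorname{Im}v|\le2|u|$.

Apply (14) with $R=2|u|$, $G(v)=\phi(u-v)$ and $H(v)=e^{-v^2}\phi(v)$. Since $\|H\|_R\le e^{8u^2}$,
$$
1=|G(u)|\le e^{56u^2}E_0^{1/2}e^{24u^2}.
$$
Thus $E_0\ge e^{-160u^2}$, and some rational $v$ satisfies $|E(v)|\ge e^{-169u^2}$. This implies the stated lower bound. It also implies $e^{-v^2}\ge e^{-169u^2}$, that is, $|v|\le13|u|$. ∎

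## References

Akritas, M. G. and Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. *Scand. J. Statist.* 28, 549–567.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* 2, 25–75.

Belomestny, D. (2003). Constraints on distributions imposed by properties of linear forms. *ESAIM Probab. Stat.* 7, 313–328.

Comte, F. and Kappus, J. (2015). Density deconvolution from repeated measurements without symmetry assumption on the errors. *J. Multivariate Anal.* 140, 31–46.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.* 89, 1314–1328.

Dai, W., Ma, Y., Tong, T. and Zhu, L. (2015). Difference-based variance estimation in nonparametric regression with repeated measurement data. *J. Statist. Plann. Inference* 163, 1–20.

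Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.* 36, 665–685.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Efromovich, S. (2005). Estimation of the density of regression errors. *Ann. Statist.* 33, 2194–2227.

Féray, V., Méliot, P.-L. and Nikeghbali, A. (2016). *Mod-ϕ Convergence: Normality Zones and Precise Deviations.* Springer. arXiv:1304.2934.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50, 303–323.

Hall, P., Kay, J. W. and Titterington, D. M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. *Biometrika* 77, 521–528.

Hall, P. and Yao, Q. (2003). Inference in components of variance models with low replication. *Ann. Statist.* 31, 414–441.

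Jochmans, K. and Weidner, M. (2024). Inference on a distribution from noisy draws. *Econometric Theory* 40, 60–97.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20, 69–76.

Lee, C. M. and Chan, K. W. (2026). Difference-based variance estimators with repeated measurements. arXiv:2609.34748.

Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.* 65, 139–165.

Müller, U. U., Schick, A. and Wefelmeyer, W. (2004). Estimating the error distribution function in nonparametric regression. Technical report, arXiv:1810.01645.

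Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* 12, 1215–1230.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36, 646–664.
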